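# A Sharp √2 Barrier for the Tensor Norm Bound on Orthogonal Convolutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tensor norm bound $TN$ of Grishina, Gorbunov and Rakhuba estimates the spectral norm of a convolutional layer from its kernel alone, and it underlies a regularizer meant to make layers orthogonal. We determine how tight the bound can be on orthogonal layers. For any filter with $N\ge2$ taps, it overestimates their norm by a factor of at least $\sqrt2$. Equality forces the taps to satisfy Clifford relations and is possible exactly when $2^{\lfloor (N-1)/2\rfloor}$ divides the number of channels. Otherwise there is a further gap that does not close as the layer widens. We deduce that for $3\times3$ filters with at least 126 channels, no global minimizer of the regularizer is orthogonal. Finally, we give a bound that is up to twice as tight for two-dimensional filters, has the same cost per iteration, and repairs the regularizer.

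## 1 Introduction

Bounds on the spectral norm of a convolution Jacobian $T$ are used to normalize layers, to regularize training and to certify robustness. For a kernel $K$ with an $h\times w$ filter, Grishina, Gorbunov and Rakhuba [5] proved that
$$\|T\|_2\le TN(K):=\sqrt{hw}\,\|K\|_\sigma ,$$
where $\|K\|_\sigma$ is the complex spectral norm of the tensor $K$. On wide Gaussian kernels, they measured an error of a few percent. They also proposed the regularizer
$$\mathcal L_{Ratio}(K)=TN(K)/\|K\|_F$$
to encourage orthogonality, since the analogous ratio for square matrices is minimized exactly by multiples of orthogonal matrices.

This analogy is justified if $TN$ can be tight on an orthogonal layer. In this work, we ask how tight it can be there, and whether the minimizers of $\mathcal L_{Ratio}$ are in fact orthogonal.

The best possible factor turns out to be $\sqrt2$, for every filter size and any number of spatial dimensions (Theorems 1 and 2). The kernels attaining it are very rigid. Although $TN$ tests only rank-one combinations of the taps, equality imposes an anticommutation relation on every pair of taps. The number of channels must therefore be exponential in the *area* of the filter, and for odd filter sizes the extremal kernel is unique up to orthogonal changes of the channel bases. This rigidity is stable, which gives a width-independent gap for all other channel counts (Theorem 3).

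The answer to the second question is negative for all sufficiently wide layers (Theorem 4). Both defects come from maximizing over all complex spatial vectors. Restricting them to conjugate-symmetric vectors gives a tighter bound $SN$. Under a mild condition on the width, its ratio regularizer has only orthogonal minimizers, up to scale (Theorem 5).

## 2 Related work

Sedghi et al. [11] expressed the singular values of a circular convolution through the Fourier transform of its kernel. Singla and Feizi [12] gave the resolution-independent bound $F4$, based on four unfoldings of the kernel, and Yi [15] treated zero padding. The $TN$ bound [5] is never larger than $F4$. Orthogonal convolutions are constructed in [8, 13, 14]. We use the paraunitary description and the products of one-dimensional layers from [14]. Our odd-sized extremal kernel is a multiple of the identity plus a skew-symmetric kernel in the sense of [13]. Sampling a kernel on its critical frequency grid is classical and was recently used for optimization in [10].

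Li, Nakatsukasa, Soma and Uschmajew [9] studied the smallest ratio of the spectral and Frobenius norms of a tensor. Their non-existence theorem for unitary tensors implies $TN>1$ for orthogonal layers, but gives no quantitative gap.

Our constructions use two known families of matrices. Complex combinations of Clifford generators, including the factor $\sqrt2$ between their real and complex behaviour, were analysed by Briët, Regev and Saket [2]. Creation operators between the two middle exterior powers were used by Haagerup and Itoh [6]. Both works concern the non-commutative Grothendieck inequality. Our main technical step goes in the opposite direction: it recovers the Clifford relations from a norm bound on product vectors.

**Table 1.** The bounds on orthogonal layers with $c$ channels. The true norm is 1.

| Filter | $F4$ is at least | $TN$ is at least | $TN=\sqrt2$ is attainable iff | $SN=1$ is attainable if |
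|---|---|---|---|---|
| $2\times2$ | $\sqrt2$ | $\sqrt2$ | $2\mid c$ | always |
| $3\times3$ | $\sqrt3$ | $\sqrt2$ | $16\mid c$ | $2\mid c$ |
| $5\times5$ | $\sqrt5$ | $\sqrt2$ | $2^{12}\mid c$ | $4\mid c$ |
| $7\times7$ | $\sqrt7$ | $\sqrt2$ | $2^{24}\mid c$ | $8\mid c$ |

## 3 Preliminaries and notation

### 3.1 Background on convolutions

We consider stride-one layers with a nonzero kernel $K\in\mathbb R^{c\times c\times h_1\times\dots\times h_d}$, where $d\ge1$. Spatial modes of size one can be dropped, so we assume that all $h_j\ge2$. The kernel has $N=h_1\cdots h_d$ taps $K_k\in\mathbb R^{c\times c}$. We index them symmetrically, by $k_j\in\{-\frac{h_j-1}2,\dots,\frac{h_j-1}2\}$, and put
$$\mathcal K(z)=\sqrt N\sum_k z_kK_k,\qquad z\in\mathbb C^N=\mathbb C^{h_1}\otimes\dots\otimes\mathbb C^{h_d}.$$
In a mode of size $h$, let $\zeta(t)=h^{-1/2}(e^{ikt})_k$. The spectral density matrix is
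$$F(\tau)=\sum_kK_ke^{i\langle k,\tau\rangle}=\mathcal K\big(\zeta(\tau_1)\otimes\dots\otimes\zeta(\tau_d)\big).$$
The singular values of the circular Jacobian are those of $F(\tau)$ on a uniform frequency grid [11]. For both circular and zero padding, $\|T\|_2\le\|F\|_2:=\max_\tau\|F(\tau)\|_2$ [15, 5].

The kernel is *orthogonal* if every $F(\tau)$ is unitary. Equivalently, its circular Jacobian is orthogonal at every resolution. We write $\mu(K)$ for the mean singular value of $F(\tau)$, averaged over $\tau\in[0,2\pi]^d$. By Parseval's identity, the mean squared singular value is $\|K\|_F^2/c$.

### 3.2 The tensor norm bound

In this notation,
$$TN(K)=\sqrt N\|K\|_\sigma=\max_{u_j\in\mathbb C^{h_j},\ \|u_j\|_2=1}\|\mathcal K(u_1\otimes\dots\otimes u_d)\|_2 .$$

**Lemma 1.** *Let $z_1,\dots,z_r$ be orthonormal product vectors that have the same factors in all modes but one. Then for all $\alpha\in\mathbb C^r$ and all unit vectors $x,y$,*
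$$\Big\|\sum_i\alpha_i\mathcal K(z_i)\Big\|_2\le TN(K)\|\alpha\|_2,\qquad \sum_i|y^*\mathcal K(z_i)x|^2\le TN(K)^2 .$$

*Proof.* The vector $\sum_i\alpha_iz_i$ is a product vector of length $\|\alpha\|_2$. This gives the first inequality, and maximizing $|y^*\sum_i\alpha_i\mathcal K(z_i)x|$ over unit $\alpha$ gives the second. ∎

### 3.3 Conjugate-symmetric vectors

Let $\mathcal R_h=\{u\in\mathbb C^h:u_{-k}=\bar u_k\}$. This is a real space of dimension $h$, and it contains every $\zeta(t)$. We have
$$\zeta(s)^*\zeta(t)=D(t-s),\qquad D(t)=\frac{\sin(ht/2)}{h\sin(t/2)} .$$
Hence the vectors $e_a=\zeta(2\pi a/h)$, $0\le a<h$, form an orthonormal basis both of $\mathbb C^h$ and of $\mathcal R_h$.

For a grid point $a=(a_1,\dots,a_d)$, put $e_a=e_{a_1}\otimes\dots\otimes e_{a_d}$. The real span of these vectors is $\mathcal R=\{z\in\mathbb C^N:z_{-k}=\bar z_k\}$. Define
$$U_a=\mathcal K(e_a),\qquad S_{ab}=U_a^*U_b+U_b^*U_a .$$
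Each $U_a$ is a value of $F$, so it is unitary when $K$ is orthogonal.

We call $K$ a *Clifford kernel* if $\mathcal K(z)$ is unitary for every unit $z\in\mathcal R$. Equivalently, all $U_a$ are unitary and $S_{ab}=0$ for $a\ne b$. Comparing coefficients in $\mathcal K(z)^*\mathcal K(z)=\sum_kz_{-k}z_kI$ on $\mathcal R$ gives a third equivalent form:
$$K_k^TK_l+K_{-l}^TK_{-k}=\tfrac2N\,\delta_{kl}I\quad\text{for all }k,l. \tag{1}$$
Every Clifford kernel is orthogonal.

### 3.4 Anticommuting matrices

The creation operators $C_1,\dots,C_p$ act on the $2^p$-dimensional exterior algebra $\Lambda(\mathbb R^p)$ by exterior multiplication with the standard basis vectors. We use two classical facts.

**Lemma 2 (Jordan and Wigner [7]).** *The creation operators satisfy $C_iC_j+C_jC_i=0$ and $C_i^TC_j+C_jC_i^T=\delta_{ij}I$. Any $p$ real matrices with these relations are simultaneously orthogonally similar to $C_1\otimes I,\dots,C_p\otimes I$.*

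In particular, for complex $v$, the operator $C(v)=\sum_jv_jC_j$ satisfies
$$C(v)^2=0,\qquad C(v)^*C(v)+C(v)C(v)^*=\|v\|_2^2I. \tag{2}$$

**Lemma 3 (Adams, Lax and Phillips [1]).** *Let $2^\nu$ be the largest power of two dividing $c$. If all nontrivial real linear combinations of $m$ complex $c\times c$ matrices are invertible, then $m\le2\nu+2$.*

## 4 Main results

We begin with a lower bound that holds for every kernel with equal numbers of input and output channels.

**Theorem 1.** *We have $TN(K)\ge\sqrt2\,\mu(K)$. If equality holds, then $K$ is a multiple of an orthogonal kernel. In particular, every orthogonal kernel has $TN(K)\ge\sqrt2$.*

*Proof.* Fix $\tau$ and let $\tau'=\tau+(2\pi/h_1,0,\dots,0)$. Since $D(2\pi/h_1)=0$, Lemma 1 applies to the pair $F(\tau),F(\tau')$. Take polar decompositions $F(\tau)=UP$ and $F(\tau')=VQ$ with $U,V$ unitary. Let $x$ be a unit eigenvector of $U^*V$, so that $Vx=\lambda Ux$ with $|\lambda|=1$. For $M=F(\tau)+\bar\lambda F(\tau')$, we get
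$$x^*Px+x^*Qx=(Ux)^*Mx\le\|M\|_2\le\sqrt2\,TN(K). \tag{3}$$
Summing over an orthonormal eigenbasis gives $\operatorname{tr}P+\operatorname{tr}Q\le\sqrt2\,c\,TN(K)$. Averaging over $\tau$ proves the inequality.

Suppose that equality holds, and scale $K$ so that $TN(K)=\sqrt2$. By continuity, $\operatorname{tr}P+\operatorname{tr}Q=2c$ for every $\tau$. Thus (3) is an equality for every unit eigenvector $x$, which implies $M^*Ux=2x$ and $Mx=2Ux$.

The first relation reads $Px+Qx=2x$, so $P+Q=2I$. The second then reads $U^*VQx=\lambda Qx$, so $Q$ preserves the eigenspaces of $U^*V$. Choose a common eigenbasis. If $Qx=\alpha x$ for a vector of this basis, Lemma 1 with $y=Ux$ gives $(2-\alpha)^2+\alpha^2\le2$. Hence $\alpha=1$ and $P=Q=I$. ∎

*Remark 1.* Dividing a layer by its $TN$ bound leaves a mean singular value of at most $1/\sqrt2$. For a composition of $\ell$ orthogonal layers, the product of the $TN$ bounds is at least $2^{\ell/2}$. The $F4$ bound is weaker still. An orthogonal $h\times w$ kernel has $\|K\|_F^2=c$, and its four unfoldings have rank at most $c\min(h,w)$, so $F4\ge\sqrt{\max(h,w)}$.

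The next lemma is the main step. It shows that nearly extremal kernels nearly satisfy the Clifford relations, with constants independent of $c$ and of the filter size. Let $\Gamma_m$ be the set of grid points whose coordinates are all smaller than $m$.

**Lemma 4.** *There is a constant $\gamma_d$, depending only on $d$, with the following property. If $K$ is orthogonal, $TN(K)^2=2+\varepsilon$ and $m\ge3$, then*
$$\|S_{ab}\|_2\le\gamma_d\,(m\sqrt\varepsilon)^{2^{1-d}}\qquad\text{for all distinct }a,b\in\Gamma_m .$$

*Proof.* See Appendix A. ∎

We can now describe all cases of equality. Put $p=\lfloor(N-1)/2\rfloor$, and list the nonzero tap indices as $\pm k^{(1)},\pm k^{(2)},\dots$

**Theorem 2.** *The equality $TN(K)=\sqrt2\,\mu(K)$ holds if and only if $K$ is a multiple of a Clifford kernel. Clifford kernels exist if and only if $2^p$ divides $c$. For odd $N$, every Clifford kernel is obtained from*
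$$K_0=\tfrac1{\sqrt N}I,\qquad K_{k^{(j)}}=\sqrt{\tfrac2N}\,C_j\otimes I,\qquad K_{-k^{(j)}}=-K_{k^{(j)}}^T\quad(1\le j\le p) \tag{4}$$
*by orthogonal changes of the input and output channel bases.*

*Proof.* Suppose that equality holds. By Theorem 1, we may scale $K$ to be orthogonal, and then $TN(K)=\sqrt2$. Lemma 4 with $\varepsilon=0$ and large $m$ gives $S_{ab}=0$ for all $a\ne b$.

Conversely, let $K$ be a Clifford kernel. Every $z\in\mathbb C^N$ can be written as $z'+iz''$ with $z',z''\in\mathcal R$ and $\|z\|_2^2=\|z'\|_2^2+\|z''\|_2^2$. Therefore
$$\|\mathcal K(z)\|_2\le\|z'\|_2+\|z''\|_2\le\sqrt2\,\|z\|_2, \tag{5}$$
and so $TN(K)=\sqrt2$. Lemma 3 applied to the matrices $U_a$ gives $N\le2\nu+2$, which means that $2^p$ divides $c$.

For existence, it suffices to take $c=2^p$ and then form direct sums. For the kernel (4) and $z\in\mathcal R$, we have
$$\mathcal K(z)=z_0I+W,\qquad W=\sqrt2\,\big(C(v)-C(v)^*\big),\qquad v_j=z_{k^{(j)}} .$$
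Here $z_0$ is real, $W^*=-W$, and $W^*W=2\|v\|_2^2I$ by (2). Thus $\mathcal K(z)^*\mathcal K(z)=\|z\|_2^2I$. For even $N=2p+2$ there is no central tap. We use the other formulas in (4) with $p+1$ creation operators, restricted to maps from the even to the odd part of $\Lambda(\mathbb R^{p+1})$. Both parts have dimension $2^p$, and the same computation applies.

Finally, let $N$ be odd and let $K$ satisfy (1). Then $\sqrt NK_0$ is orthogonal, so we may assume that it equals $I$. Taking $k=0$ in (1) gives $K_{-l}=-K_l^T$ for $l\neq0$. The remaining relations say that the matrices $\sqrt{N/2}\,K_{k^{(j)}}$ satisfy the relations of Lemma 2, which yields (4). ∎

One might expect divisibility to become irrelevant for very wide layers. The following theorem shows that it does not.

**Theorem 3.** *Let $2^\nu$ be the largest power of two dividing $c$, and suppose that $\nu<p$. Then every orthogonal kernel satisfies*
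$$TN(K)^2\ge2+\kappa_d\,(2\nu+3)^{-2^d-2},$$
*where $\kappa_d>0$ depends only on $d$. In particular, the gap is at least $\kappa_dN^{-2^d-2}$, however large $c$ is.*

*Proof.* Let $m=2\nu+3$, so that $3\le m\le N$. The set $\Gamma_m$ either contains $m$ points on a line or is the whole grid, so we can choose $m$ points in it. By Lemma 3, some combination $X=\sum_ax_aU_a$ over these points, with a real unit vector $x$, is singular. Since $X^*X=I+\sum_{a<b}x_ax_bS_{ab}$, Lemma 4 gives
$$1\le\sum_{a<b}|x_ax_b|\,\|S_{ab}\|_2\le\frac m2\,\gamma_d\,(m\sqrt\varepsilon)^{2^{1-d}} .$$
Solving for $\varepsilon$ proves the claim with $\kappa_d=(2/\gamma_d)^{2^d}$. ∎

*Remark 2.* For a two-dimensional layer with stride $s$, the bound of [5, Theorem 3] is the $TN$ bound of an equivalent stride-one kernel with $s^2c_{in}$ input channels. Theorems 1–3 apply to this kernel when $c_{out}=s^2c_{in}$ and $N=\lceil h/s\rceil\lceil w/s\rceil\ge2$.

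## 5 Orthogonal regularization

### 5.1 Minimizers of the ratio regularizer

By Theorem 1, all multiples of orthogonal kernels have $\mathcal L_{Ratio}\ge\sqrt{2/c}$. Other kernels do better. Put $q=\lfloor N/2\rfloor$, $L=2q+1$ and $c_0=\binom Lq$. For a $3\times3$ filter, $L=9$ and $c_0=126$.

**Theorem 4.** *If $c\ge c_0$, then $\min_K\mathcal L_{Ratio}(K)<\sqrt{2/c}$, so no global minimizer is a multiple of an orthogonal kernel. If $c_0$ divides $c$, then the singular values of every global minimizer $K$ have standard deviation at least $\mu(K)/\sqrt L$.*

*Proof.* Call real $n\times n$ matrices $G_1,\dots,G_L$ a *contractive family* if $\|\sum_iz_iG_i\|_2\le\|z\|_2$ for all complex $z$. Define its *excess* as $\sum_i\|G_i\|_F^2-Ln/2$. Direct sums of contractive families are contractive, and their excesses add. We use two kinds of blocks.

- The creation operators $\Lambda^q(\mathbb R^L)\to\Lambda^{q+1}(\mathbb R^L)$, as in [6], are square matrices of size $c_0$. They form a contractive family by (2). Each basis vector has a nonzero image under exactly $q+1$ of them, so the excess is $(q+1)c_0-Lc_0/2=c_0/2$.
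- For $0\le j\le q$, take the matrices (4) with $2j+1$ taps and $2^j$ channels. Multiply them by $\sqrt{(2j+1)/2}$ and append zero matrices. This family is contractive by (5), and its excess is $-(q-j)2^j$.

Write $c-c_0$ as a multiple of $2^q$ plus a sum of distinct smaller powers of two. The corresponding direct sum, with one block of the first kind, has excess at least
$$\frac{c_0}2-\sum_{j<q}(q-j)2^j=\frac{c_0}2-(2^{q+1}-q-2)>0 .$$
Indeed, this number is $1/2$ for $q=1$ and $1$ for $q=2$, while $c_0\ge2^{q+2}$ for $q\ge3$.

Use these matrices as taps, discarding one of least Frobenius norm if $N=L-1$. The resulting kernel has $TN\le\sqrt N$ and $\|K\|_F^2>Nc/2$. This proves the first claim.

If $c_0$ divides $c$, use only blocks of the first kind. Then $\|K\|_F^2\ge Nc\,\frac{L+1}{2L}$. Hence every global minimizer satisfies
$$2\mu(K)^2\le TN(K)^2\le\frac{2L}{L+1}\cdot\frac{\|K\|_F^2}{c}.$$
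Its variance $\|K\|_F^2/c-\mu(K)^2$ is therefore at least $\mu(K)^2/L$. ∎

Theorem 4 concerns the regularizer alone. It does not contradict the accuracy gains reported in [5], where the regularizer is added to a training loss.

### 5.2 A tighter bound

Replacing complex vectors by real ones in the definition of $TN$ does not give a valid bound [5, Appendix B]. However, the vectors $\zeta(t)$ lie in a different real subspace, namely $\mathcal R_h$. We therefore define
$$SN(K)=\max_{u_j\in\mathcal R_{h_j},\ \|u_j\|_2=1}\|\mathcal K(u_1\otimes\dots\otimes u_d)\|_2 .$$

**Theorem 5.** *The following statements hold, with (a) and (b) valid also for $c_{in}\ne c_{out}$.*

*(a) $\|T\|_2\le\|F\|_2\le SN(K)\le TN(K)\le2^{d/2}SN(K)$. For every filter size, the factor $2^{d/2}$ is attained by an orthogonal kernel.*

*(b) If all $h_j=2$, then $SN(K)=\|F\|_2$.*

*(c) Let $h=\max_jh_j$, and suppose that $2^{\lfloor(h-1)/2\rfloor}$ divides $c$. Then the minimum of $SN(K)/\|K\|_F$ is $1/\sqrt c$, and every global minimizer is a multiple of an orthogonal kernel.*

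*Proof.* (a) The middle inequalities follow from $\zeta(t)\in\mathcal R_h\subset\mathbb C^h$. For the last one, split $u_j=u_j'+iu_j''$ in each mode as in (5). For sharpness, take one-dimensional Clifford kernels $K^{(j)}$ of lengths $h_j$, and put $K_k=K^{(1)}_{k_1}\otimes\dots\otimes K^{(d)}_{k_d}$. The spectral norm is multiplicative under Kronecker products, so this orthogonal kernel has $SN=1$ and $TN=2^{d/2}$.

(b) For $h=2$, the vectors $\zeta(t)=\cos(t/2)e_0+\sin(t/2)e_1$ fill the unit circle of $\mathcal R_2$.

(c) The mean squared singular value satisfies $\|K\|_F^2/c\le\|F\|_2^2\le SN(K)^2$. Equality forces all singular values of all $F(\tau)$ to coincide. To attain it, use Theorem 2 to choose one-dimensional Clifford kernels $K^{(j)}$ with $c$ channels each, and put $K_k=K^{(1)}_{k_1}\cdots K^{(d)}_{k_d}$. For unit $u_j\in\mathcal R_{h_j}$, the matrix $\mathcal K(u_1\otimes\dots\otimes u_d)$ is a product of unitaries. Hence $SN(K)=1$ and $\|K\|_F^2=c$. ∎

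*Remark 3.* By the reduction in Remark 2, part (b) covers every $3\times3$ layer with stride 2. For these layers $SN$ is the best possible resolution-independent bound, whereas [5, Appendix A] reports that $TN$ overestimates Gaussian kernels by about 25%. Part (c) covers $3\times3$ filters with any even number of channels.

## 6 Computation of the bound

In [5], $TN$ is evaluated with the higher-order power method [3, 4]. Each substep contracts $K$ with all vectors but one, obtains a vector $g$, and sets $u=\bar g/\|g\|_2$. For $SN$, the two channel substeps stay the same and the spatial substeps become
$$u_k\leftarrow\bar g_k+g_{-k},\qquad u\leftarrow u/\|u\|_2 .$$
This is the normalized projection of $\bar g$ onto $\mathcal R_h$, so it maximizes $\operatorname{Re}\sum_kg_ku_k$ over unit $u\in\mathcal R_h$. If the projection is zero, the old vector is kept. The real part of the full contraction never decreases, and for fixed $d$ an iteration still costs $\mathcal O(c_{in}c_{out}N)$. As with $TN$, the method is local and may need restarts to reach the maximum.

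## 7 Conclusion

We have shown that the tensor norm bound loses a factor of at least $\sqrt2$ on orthogonal convolutions, and we have classified the kernels for which it loses no more. For wide layers, the associated ratio regularizer is minimized by non-orthogonal kernels. Conjugate-symmetric spatial vectors remove both obstacles.

Our results are theoretical, and we have not tested $SN$ in training. We also leave open the best factor for $c_{in}\ne c_{out}$ and the exact minimum of $TN$ when $2^p\nmid c$. For example, for orthogonal $5\times5$ layers with 64 channels, our results place this minimum in $(\sqrt2,2]$.

## A Proof of Lemma 4

Let $\theta_r$ be the maximum of $\|S_{ab}\|_2$ over distinct $a,b\in\Gamma_m$ that differ in at most $r$ coordinates. Throughout, $O(\cdot)$ refers to the spectral norm, with constants depending only on $d$. We will prove
$$\theta_1\le4m\sqrt\varepsilon,\qquad \theta_r=O\big(\sqrt{\theta_{r-1}+\varepsilon}\,\big)\quad(2\le r\le d). \tag{6}$$
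If $m\sqrt\varepsilon\le1$, the lemma follows from (6) by induction. Otherwise it follows from $\theta_d\le2$.

### A.1 Points on a grid line

Fix all frequencies but one at grid values, and drop them from the notation. Let $h$ be the size of the remaining mode, and put $t_a=2\pi a/h$. For $a\ne b$, let $x$ be a unit eigenvector of $U_a^*U_b$ with eigenvalue $\lambda$. Consider the scalar function
$$f(t)=(U_ax)^*F(t)x .$$
It satisfies $|f|\le1$, $f(t_a)=1$ and $f(t_b)=\lambda$. Since $|\lambda|=1$, Lemma 1 gives
$$\sum_{l\ne a,b}|f(t_l)|^2\le\varepsilon .$$

Expand $\zeta'(t_a)=\sum_l\beta_le_l$. The coefficients $\beta_l=D'(t_a-t_l)$ are real, and
$$\beta_a=0,\qquad|\beta_b|=\frac1{2|\sin(\pi(a-b)/h)|}\ge\frac h{2\pi m},\qquad\sum_l\beta_l^2=\|\zeta'(t_a)\|_2^2=\frac{h^2-1}{12}.$$
The function $\operatorname{Re}f$ has a maximum at $t_a$, so $\sum_l\beta_l\operatorname{Re}f(t_l)=\operatorname{Re}f'(t_a)=0$. By the Cauchy–Schwarz inequality,
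$$|\operatorname{Re}\lambda|\le\frac{2\pi m}h\cdot\frac h{\sqrt{12}}\sqrt\varepsilon\le2m\sqrt\varepsilon .$$
The eigenvalues of $S_{ab}$ are the numbers $2\operatorname{Re}\lambda$. This proves the first part of (6).

### A.2 A cubic relation between parallel lines

Let $r\ge2$ and $\eta=\theta_{r-1}+\varepsilon$. Since $\theta_r\le2$, we may assume $\eta\le1$. After reordering the modes, let $a=(a_1,a')$ and $b=(b_1,b')$ be points of $\Gamma_m$ that differ exactly in the first $r$ coordinates.

Choose a set $J$ of $\min(h_1,3)$ indices in the first mode, all smaller than $m$, that contains $a_1$ and $b_1$. For $u\in\mathbb C^J$, put
$$A(u)=\sum_{l\in J}u_lU_{(l,a')},\qquad B(u)=\sum_{l\in J}u_lU_{(l,b')}.$$
We claim that
$$A(u)^*B(u)A(u)^*=O(\sqrt\eta)\qquad\text{whenever }\|u\|_2=1\text{ and }\sum_lu_l^2=0. \tag{7}$$

For $2\le j\le r-1$, take a number $\omega_j$ of modulus one and set $v_j=(e_{a_j}+\omega_je_{b_j})/\sqrt2$. There are no such factors if $r=2$. Keep the modes after the $r$-th fixed at $e_{a_j}$, and define
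$$z=\Big(\sum_{l\in J}u_le_l\Big)\otimes v_2\otimes\dots\otimes v_{r-1},\qquad X=\mathcal K(z\otimes e_{a_r}),\qquad Y=\mathcal K(z\otimes e_{b_r}).$$
In the grid basis, $z$ is a unit vector whose squared coordinates sum to zero. Its real and imaginary parts are therefore orthogonal and have length $1/\sqrt2$.

Thus $X=(P+iQ)/\sqrt2$, where $P$ and $Q$ are combinations of the matrices $U_g$ with real orthonormal coefficient vectors. At most $3\cdot2^{r-2}$ points $g\in\Gamma_m$ occur, and they differ only in the first $r-1$ coordinates. By the definition of $\theta_{r-1}$,
$$P^*P=I+O(\eta),\qquad Q^*Q=I+O(\eta),\qquad P^*Q+Q^*P=O(\eta).$$

Let $V$ be a unitary polar factor of $P$, so that $P=V+O(\eta)$. The matrix $H=iV^*Q$ satisfies $H-H^*=O(\eta)$ and $H^*H=I+O(\eta)$. Its Hermitian part therefore has eigenvalues $\pm1+O(\eta)$, and $H=2\Pi-I+O(\eta)$ for an orthogonal projection $\Pi$. Consequently,
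$$X=\sqrt2\,V\Pi+O(\eta). \tag{8}$$

For a unit vector $x$ in the range of $\Pi$, we have $|(Vx)^*Xx|^2=2+O(\eta)$. Lemma 1, applied to $X$ and $Y$, then gives $|(Vx)^*Yx|^2=O(\eta)$. The norm of a complex matrix is at most twice its numerical radius, so $\Pi V^*Y\Pi=O(\sqrt\eta)$. Together with (8), this yields
$$X^*YX^*=O(\sqrt\eta),$$
uniformly in the $\omega_j$.

The matrix $X^*$ is affine in each $\bar\omega_j$, and $Y$ is affine in each $\omega_j$. Hence the Fourier coefficient of $X^*YX^*$ at $\omega_2\cdots\omega_{r-1}$ equals $2^{-3(r-2)/2}A(u)^*B(u)A(u)^*$. This proves (7).

In the remaining steps, put $g=(b_1,a')$ and $g'=(a_1,b')$. The matrices $S_{ag}$, $S_{ag'}$ and $S_{gb}$ are all $O(\eta)$.

### A.3 One of the first $r$ modes has size at least three

We may take this mode to be the first. Order $J$ so that it starts with $a_1,b_1$, and consider
$$u(t)=\big(1-t^2,\ i(1+t^2),\ 2t\big),\qquad t\in\mathbb C,\ |t|\le1 .$$
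These vectors are bounded and their squared coordinates sum to zero. By (7), the polynomial
$$\Phi(t)=A(u(t))^*B(u(t))A(u(t))^*=\sum_{j=0}^4\sum_{l=0}^2\bar t^{\,j}t^l\,\Phi_{jl}$$
is $O(\sqrt\eta)$ on the unit disc. The fifteen functions $\bar t^{\,j}t^l$ are linearly independent there. Each $\Phi_{jl}$ is thus a fixed linear combination of finitely many values of $\Phi$, and is also $O(\sqrt\eta)$.

The constant and leading coefficients of $A(u(t))^*$ are $U_a^*-iU_g^*$ and $-(U_a^*+iU_g^*)$. The constant and leading coefficients of $B(u(t))$ add up to $2iU_b$. From $\Phi_{00}+\Phi_{02}$ and $\Phi_{40}+\Phi_{42}$, we obtain
$$(U_a^*\mp iU_g^*)\,U_b\,(U_a^*\mp iU_g^*)=O(\sqrt\eta).$$
Adding the two relations gives $U_a^*U_bU_a^*-U_g^*U_bU_g^*=O(\sqrt\eta)$. The left side equals $S_{ab}U_a^*-S_{gb}U_g^*$, so $S_{ab}=O(\sqrt\eta)$.

### A.4 All of the first $r$ modes have size two

Put $A_\pm=(U_a\pm iU_g)/\sqrt2$ and $B_\pm=(U_{g'}\pm iU_b)/\sqrt2$. As in (8), we have $A_\pm=\sqrt2\,U_a\Pi_\pm+O(\eta)$ for orthogonal projections with $\Pi_++\Pi_-=I$. By (7), $A_\pm^*B_\pm\Pi_\pm=O(\sqrt\eta)$, and also $\Pi_\mp A_\pm^*=O(\eta)$. Therefore $M=A_+^*B_++B_-^*A_-$ satisfies
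$$M=\Pi_+M\Pi_-+O(\sqrt\eta),\qquad\text{and hence}\qquad M=\Pi_+(M+M^*)\Pi_-+O(\sqrt\eta).$$
Expanding the products gives
$$2M=S_{ag'}+S_{gb}+i\,(S_{ab}-S_{gg'}).$$
Thus $M+M^*=O(\eta)$. It follows that $M=O(\sqrt\eta)$, and then that $S_{ab}=S_{gg'}+O(\sqrt\eta)$.

The pairs $\{a,b\}$ and $\{g,g'\}$ are main diagonals of the $r$-dimensional cube spanned by $a$ and $b$. One is obtained from the other by flipping the first coordinate. The argument applies to every main diagonal and every coordinate, so all $2^{r-1}$ main diagonals have the same matrix $S$ up to $O(\sqrt\eta)$.

Finally, $\zeta(\pi/2)=(e_0+e_1)/\sqrt2$ in a mode of size two. Hence $2^{-r/2}\sum_vU_v$, summed over the vertices of the cube, is a value of $F$ and is unitary. This means that the matrices $S_{vv'}$ sum to zero over all pairs of distinct vertices. Pairs other than the main diagonals contribute $O(\eta)$, so $2^{r-1}S_{ab}=O(\sqrt\eta)$. This proves (6) and the lemma. ∎
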